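# A regularity test for unbounded solutions of the optimality equation in denumerable continuous time Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider denumerable state continuous time Markov decision processes with finite action sets, cost rates $r\ge1$, and transition rates $q$ under which no stationary policy explodes. To a nonnegative solution $(g,u)$ of the average cost optimality equation we attach the Q-matrices with off-diagonal entries $q(j\mid i,a)u(j)/r(i,a)$. Suppose that the costs tend to infinity, or that no stationary policy loses mass at infinity. We prove that $g$ is the optimal cost among stationary policies if these matrices are regular on all positive recurrent classes of finite cost. When the minimizing actions communicate, this condition is also necessary. When the costs tend to infinity, optimality extends to all history-dependent policies. For communicating models with such costs and a stabilizing function $h$, the constants of the solutions with $u=O(h)$ form an interval, and each of them is obtained from finite models. The results are applied to open queueing systems and controlled birth and death processes.

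## 1. Introduction

The standard way to solve a continuous time Markov decision process (CTMDP) under the average criterion is to find a constant $g$ and a function $u$ satisfying the optimality equation (OE)

$$g=\min_{a\in A(i)}\Big\{r(i,a)+\sum_{j\in S}q(j\mid i,a)u(j)\Big\},\qquad i\in S,\tag{1.1}$$

and then to use the minimizing actions. On a finite state space the resulting policy is optimal. On a denumerable state space $u$ is usually unbounded, and (1.1) may have solutions whose constant is too large and whose minimizing actions are not optimal. This raises two questions. Which solutions are correct, and how can solutions be constructed?

Bather [4] gave sufficient conditions on the growth of $u$ for optimality among stationary policies, and remarked on the lack of a general construction. Guo and Zhu [9] combined conditions of this kind with bounds on discounted values to prove existence. Their conditions order the states along a line, restrict upward jumps, and require a series to diverge. They also noted the difficulty of comparison with nonstationary policies under the lim inf criterion. Much of the later theory [8, 12] uses drift inequalities valid for all actions, or replaces (1.1) by an inequality. In discrete time, for costs tending to infinity, Cavazos-Cadena [6] constructed a correct solution, and lower bounds valid for all policies are given in [2, 16]. These results do not decide whether a given solution is correct.

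The closest earlier work on that question is the following.

- Spieksma [14, 15] related Dynkin's formula for a drift function $V$ to nonexplosion of the $V$-transformed process, and proved that nonexplosion is equivalent to the existence of a moment function.
- Bahari Kordabad, Majumdar, Sathiyanarayana and Soudjani [11] gave complete certificates for the average cost of an uncontrolled positive recurrent chain. They use absorption of a Doob transform built from a superharmonic majorant of the bias.
- For total cost problems, Bertsekas [5] identified the smallest and largest solutions of Bellman's equation in certain classes. He also recalls a result of Yu and Bertsekas that a solution bounded by a multiple of the value is the value.

The use of a Doob transform and of such domination arguments is thus not new. In a controlled problem, however, $u$ need not be a drift function for the competing policies, and these policies need not share one. We transform by $u$ itself and change time by the cost. This gives an exact formula for the cost of a positive recurrent class, with no drift or transversality hypothesis. The main result, Theorem 2, is the resulting test. Under the stability alternative of [9] (Assumption C below), regularity of the transformed Q-matrices is sufficient for optimality, and it is necessary when the minimizing actions communicate. From this point of view, a series of Bather's type is the nonexplosion criterion for a pure birth process.

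Section 2 fixes the model. Section 3 introduces the transform and treats discounted costs. Section 4 proves the main theorem and derives a sharp growth condition. Section 5 answers the construction question for communicating, stabilizable models whose costs tend to infinity. Section 6 contains examples. The last of them shows that under the other half of Assumption C the restriction to stationary policies cannot be removed.

## 2. Model, notation and definitions

The state space $S$ is countably infinite and each action set $A(i)$ is finite. The rates satisfy $q(j\mid i,a)\ge0$ for $j\ne i$, and $q_i(a):=-q(i\mid i,a)=\sum_{j\ne i}q(j\mid i,a)<\infty$. The cost rate $r$ is bounded below. After adding a constant we take $r\ge1$.

For $w$ bounded below, put

$$Q^aw(i)=\sum_jq(j\mid i,a)w(j)\in(-\infty,\infty],\qquad Hw(i)=\min_{a\in A(i)}\{r(i,a)+Q^aw(i)\}.$$

Let $F$ be the set of deterministic stationary policies. For $f\in F$ write $Q(f)$ for the Q-matrix and $r_f$ for the cost rate. Let $\Pi$ be the set of all randomized history-dependent policies [12]. We fix finite sets $S_N\uparrow S$ and let $\tau_N$ be the exit time from $S_N$. The hitting time of a state $k$ is $\sigma_k$. The model *communicates* if every state can be reached from every other along a finite path of transitions, each having positive rate under some action.

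A conservative Q-matrix $G$ is *regular* if its diagonal entries are finite and its minimal process does not explode. By Reuter's criterion [1, Section 2.2], a matrix with finite diagonal is regular if and only if $Gy=y$, $0\le y\le1$, forces $y=0$.

**ASSUMPTION R.** *Every $Q(f)$, $f\in F$, is regular.*

This assumption is in force throughout. It is implied by Assumption A of [9]. The next assumption is taken from [9]. Here $\pi_{ij}(f)$ is the limit of the transition function of $Q(f)$ as $t\to\infty$.

**ASSUMPTION C.** *At least one of the following holds:*

(i) $\min_ar(i,a)\to\infty$ *as $i$ leaves finite sets;*

(ii) $\sum_j\pi_{ij}(f)=1$ *for all $i\in S$ and $f\in F$.*

Let $x_t$ be the state and $r_t$ the cost rate at time $t$. The criteria are

$$V_\alpha(\pi,i)=E_i^\pi\int_0^\infty e^{-\alpha t}r_t\,dt,\qquad \bar V(\pi,i)=\liminf_{T\to\infty}\frac1TE_i^\pi\int_0^Tr_t\,dt,$$

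and $V^*_\alpha=\inf_{f\in F}V_\alpha(f,\cdot)$.

An *ergodic pair* $(f,Z)$ consists of $f\in F$ and a positive recurrent class $Z$ of $Q(f)$. Its *cost* is $\mu(r_f)$, where $\mu$ is the stationary law on $Z$. Let $g^*$ be the infimum of these costs, with $\inf\emptyset=\infty$. For $i\in Z$ and $c\ge0$,

$$\frac1TE_i^f\int_0^Tc(x_t)\,dt\to\mu(c)\in[0,\infty].\tag{2.1}$$

This follows from $p_{ij}(t)\to\mu(j)$ and $p_{ij}(t)\le\mu(j)/\mu(i)$.

A *solution* is a pair $(g,u)$ with $u\ge0$ finite and $Hu=g$. Any solution of (1.1) that is bounded below can be shifted into this form. A *selector* is a policy in $F$ that attains the minimum in (1.1) at every state.

The first lemma is the finite-action form of the criterion in [15].

**LEMMA 1.** *Let $G^a$ be finite conservative rates on $S$ with finite action sets. Every $G(f)$, $f\in F$, is regular if and only if there are a constant $M$ and a function $\psi\ge1$ with finite sublevel sets such that $G^a\psi\le M\psi$ for all states and actions. In that case no policy in $\Pi$ explodes.*

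PROOF. Given $\psi$, the process $e^{-Mt}\psi(x_t)$, stopped on leaving a sublevel set, is a supermartingale under any policy. This excludes explosion.

Conversely, let $y_N(i)=\max_fE_i^fe^{-\tau_N}$ for the rates $G^a$. Then $\max_aG^ay_N=y_N$ on $S_N$, and $y_N=1$ off $S_N$. Hence $G^ay_N\le y_N$ everywhere. The functions $y_N$ decrease to a solution $y$ of $\max_aG^ay=y$. Reuter's criterion, applied to a maximizing policy, gives $y=0$. Choose increasing $N_k$ with $y_{N_k}\le2^{-k}$ on $S_k$, and take $\psi=1+\sum_ky_{N_k}$. ∎

**LEMMA 2.** *Let $Z$ be closed for $Q(f)$, let $\alpha\ge0$, and let $w,b\ge0$ be finite on $Z$. For $i\in Z$:*

(i) *if $r_f+Q(f)w-\alpha w\le b$ on $Z$, then*
$$E_i^f\int_0^Te^{-\alpha t}r_t\,dt\le w(i)+E_i^f\int_0^Te^{-\alpha t}b(x_t)\,dt;$$

(ii) *if $w$ is bounded and $r_f+Q(f)w-\alpha w\ge b$ on $Z$, then*
$$w(i)+E_i^f\int_0^Te^{-\alpha t}b(x_t)\,dt\le E_i^f\int_0^Te^{-\alpha t}r_t\,dt+e^{-\alpha T}\sup w.$$

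PROOF. Apply Dynkin's formula at $T\wedge\tau_N$ and let $N\to\infty$. In (i), discard the nonnegative terminal term. In (ii), use bounded convergence for it. ∎

**LEMMA 3.** *Under Assumption C, if $f\in F$ and $\bar V(f,i)<\infty$, then $f$ has an ergodic pair of cost at most $\bar V(f,i)$. In particular $\bar V(f,i)\ge g^*$ for all $f$ and $i$.*

PROOF. If $\sum_j\pi_{ij}(f)<1$, then C(i) holds and the lost mass makes $\bar V(f,i)$ infinite. Otherwise $\pi_{i\cdot}(f)$ is a mixture of stationary laws of positive recurrent classes. Fatou's lemma gives $\bar V(f,i)\ge\sum_j\pi_{ij}(f)r_f(j)$. ∎

By Lemma 2(i), a selector has upper average cost at most $g$ from every state. Hence $g\ge1$, and $g\ge g^*$ under Assumption C. We call a solution *exact* if $g=g^*$. By Lemma 3 and (2.1), under Assumption C this means precisely that $\inf_{f\in F}\bar V(f,i)=g$ for every $i$. All selectors are then optimal in $F$.

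## 3. Discounted optimality

For $u\ge0$ and $f\in F$, let $Q_u(f)$ be the conservative Q-matrix with off-diagonal entries

$$q_u(j\mid i,f(i))=\frac{q(j\mid i,f(i))\,u(j)}{r(i,f(i))},\qquad j\ne i.\tag{3.1}$$

Suppose that $Z$ is closed for $Q(f)$ and that $Q(f)u$ is finite on $Z$. Then $Q_u(f)$ defines a minimal process on $Z$, with expectation $\hat E_i$ and explosion time $\zeta$. Put

$$\chi(i)=1-\hat E_ie^{-\zeta}.$$

Thus $Q_u(f)$ is regular on $Z$ if and only if $\chi\equiv1$ on $Z$.

**LEMMA 4.** *In this situation let $\alpha\ge0$, and suppose that $D:=r_f+Q(f)u-\alpha u\ge0$ on $Z$. Then*

$$r_f+(Q(f)-\alpha)(\chi u)=\chi D,\qquad (Q(f)-\alpha)\big((1-\chi)u\big)=(1-\chi)D.\tag{3.2}$$

*Moreover, there are finitely supported functions $0\le\chi_N\uparrow\chi$ with*

$$r_f+(Q(f)-\alpha)(\chi_Nu)\ge\chi_ND.\tag{3.3}$$

PROOF. For bounded $y$, definition (3.1) gives $Q(f)(yu)=y\,Q(f)u+r_f\,Q_u(f)y$. Therefore

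$$r_f+(Q(f)-\alpha)(yu)=yD+r_f\big(Q_u(f)y+1-y\big).\tag{3.4}$$

Take $\chi_N(i)=1-\hat E_ie^{-\tau_N}$. Conditioning on the first jump gives $Q_u(f)\chi_N+1-\chi_N=0$ on $Z\cap S_N$. On $Z\setminus S_N$ we have $\chi_N=0$, so this expression is positive. This proves (3.3).

Since $\tau_N\uparrow\zeta$, we have $\chi_N\uparrow\chi$. Bounded convergence gives $Q_u(f)\chi+1-\chi=0$, and (3.4) gives the first identity in (3.2). Subtracting it from the definition of $D$ gives the second. ∎

**THEOREM 1.** *Let $\alpha>0$, and let $u\ge0$ be a finite solution of $\alpha u=Hu$.*

(i) *If $Z$ is closed for $Q(f)$ and $Q(f)u$ is finite on $Z$, then for $i\in Z$,*
$$V_\alpha(f,i)=\chi(i)u(i)+E_i^f\int_0^\infty e^{-\alpha t}(\chi D)(x_t)\,dt.$$

(ii) *We have $u=V_\alpha^*$ if and only if, for every $f\in F$, the matrix $Q_u(f)$ is regular on $Z_f=\{i:V_\alpha(f,i)<\infty\}$.*

PROOF. (i) The equation gives $D\ge0$. Lemma 2(i), applied to $\chi u$, gives the inequality "$\le$". Lemma 2(ii), applied to $\chi_Nu$, gives "$\ge$" after letting $T\to\infty$ and then $N\to\infty$.

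(ii) Write $V=V_\alpha(f,\cdot)$. The first-jump equation $r_f+Q(f)V=\alpha V$ on $Z_f$ shows that $Z_f$ is closed and that $Q(f)V$ is finite there. Lemma 2(i), applied to a minimizing policy, gives $u\ge V_\alpha^*\ge1/\alpha$. If the regularity condition holds, then (i) gives $V_\alpha(f,\cdot)\ge u$ for every $f$, so $u=V_\alpha^*$.

Conversely, suppose that $u=V_\alpha^*$ and fix $f$. Then $u\le V$, so $Q(f)u$ is finite on $Z_f$. Put $z=(1-\chi)u$. By (3.2), $(Q(f)-\alpha)z\ge0$. With $\rho=T\wedge\tau_N$,

$$z(i)\le E_i^f\big[e^{-\alpha\rho}V(x_\rho)\big]=E_i^f\int_\rho^\infty e^{-\alpha t}r_t\,dt.$$

The right-hand side tends to zero as $T,N\to\infty$. Since $u>0$, we obtain $\chi\equiv1$. ∎

## 4. Average criterion

We say that a solution $(g,u)$ **passes the test** if $Q_u(f)$ is regular on $Z$ for every ergodic pair $(f,Z)$ of finite cost. Nothing is required of transient classes, null recurrent classes or classes of infinite cost.

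For an ergodic pair of finite cost and a state $k\in Z$, define the passage cost

$$v(i)=E_i^f\int_0^{\sigma_k}r_t\,dt,\qquad i\in Z.$$

The expected cost of a cycle from $k$ is finite. Hence $v$ and $Q(f)v$ are finite on $Z$, and $Q(f)v=-r_f$ on $Z\setminus\{k\}$.

**LEMMA 5.** *Let $(g,u)$ be a solution and $(f,Z)$ an ergodic pair of finite cost. If $u\le M(1+v)$ on $Z$ for some $M$, then $Q_u(f)$ is regular on $Z$.*

PROOF. The bound makes $Q(f)u$ finite on $Z$. Put $z=(1-\chi)u$. By (3.2) with $\alpha=0$, we have $Q(f)z\ge(1-\chi)g\ge0$. With $\rho=T\wedge\tau_N\wedge\sigma_k$,

$$z(i)\le E_i^fz(x_\rho)\le z(k)+M\,P_i^f(\rho<\sigma_k)+M\,E_i^f\int_\rho^{\sigma_k}r_t\,dt.$$

The last two terms tend to zero as $T,N\to\infty$. Thus $z$ attains its maximum at $k$. Since $Q(f)z\ge0$ and $Z$ is irreducible, $z$ is constant. Hence $(1-\chi)g=0$. ∎

We next introduce finite models. Let $p\ge0$ be a *penalty* on $S\setminus S_N$, summable against the rates out of $S_N$. The model $\mathcal M_N(p)$ has state space $S_N$ and actions $(a,k)\in A(i)\times S_N$. Under $(a,k)$, every jump that would leave $S_N$ is sent to $k$, and the cost rate is

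$$r(i,a)+\sum_{j\notin S_N}q(j\mid i,a)p(j).$$

Let $g_N(p)$ be the least cost of an ergodic pair in $\mathcal M_N(p)$. It is the minimum of finitely many nondecreasing affine functions of $p$.

**LEMMA 6.** (i) *There is a function $u_N\ge0$ on $S$ such that $u_N=p$ off $S_N$, $\min_{S_N}u_N=0$, and $Hu_N\ge g_N(p)$ on $S_N$. If the original model communicates, then $Hu_N=g_N(p)$ on $S_N$.*

(ii) *If $w\ge0$, $w\le p$ off $S_N$, and $Hw\ge\gamma$ on $S_N$, then $\gamma\le g_N(p)$.*

PROOF. (i) We use the following facts about finite models, after uniformization [3; 13, Sections 8.3 and 9.1]. There is a function $w$ for which the minimum over actions of cost plus generator applied to $w$ equals the optimal average cost at each state. In a communicating model the optimal average cost is constant.

Apply this to $\mathcal M_N(p)$, whose smallest optimal average cost is $g_N(p)$, and normalize $\min w=0$. A best choice of $k$ is a zero of $w$. So we may take $u_N=w$ on $S_N$.

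If the original model communicates, then from each state some path leaves $S_N$, and its first exit can be sent to any state. Hence $\mathcal M_N(p)$ communicates.

(ii) In $\mathcal M_N(p)$, cost plus generator applied to $w$ is at least $r+Q^aw\ge\gamma$. Integrate against a stationary law. ∎

**LEMMA 7.** *Let Assumption C(i) hold.*

(i) *We have $g_N(0)\to g^*$. If $g^*<\infty$, then $g_N(0)\le g^*$ for large $N$.*

(ii) *For every $\pi\in\Pi$ and every initial state, $\liminf_{T\to\infty}T^{-1}\int_0^Tr_t\,dt\ge g^*$ almost surely.*

PROOF. (i) Suppose that $g_N(0)\le\gamma<\infty$ along a subsequence. Let $\mu_N$ and $f_N$ be the stationary law and the original actions of a least costly pair in $\mathcal M_N(0)$. Extend $f_N$ arbitrarily to $S$. Dropping the redirected jumps from the balance equations gives

$$\sum_i\mu_N(i)\,q(j\mid i,f_N(i))\le0,\qquad j\in S_N.$$

By C(i), the laws $\mu_N$ are tight. Pass to a subsequence along which $\mu_N\to\mu$ and $f_N\to f$ pointwise. Fatou's lemma gives $\mu Q(f)\le0$ and $\mu(r_f)\le\gamma$.

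The inequality $\mu Q(f)\le0$ implies $\mu P(t)\le\mu$ for the minimal transition function $P(t)$ [1, Section 5.4]. Both sides are probability measures, by Assumption R, so $\mu$ is stationary. It is therefore a mixture of stationary laws of positive recurrent classes, and $g^*\le\gamma$. This proves $\liminf g_N(0)\ge g^*$.

For $p=0$, the function $u_N$ has finite support, and on all of $S$

$$Hu_N\ge\gamma_N:=\min\Big\{g_N(0),\ \inf_{i\notin S_N}\min_ar(i,a)\Big\}.\tag{4.1}$$

Lemma 2(ii) and (2.1) give $\gamma_N\le g^*$. Together with C(i), this proves (i) and shows that $\gamma_N\to g^*$.

(ii) Fix $N$, let $m=\max u_N$, take $\ell>m$, and put $W=\ell-u_N$. Write $Q_t$ for the rates used by $\pi$ at time $t$. By Lemma 1 there is no explosion, and

$$Y_t=W(x_t)\exp\int_0^t\frac{Q_su_N(x_s)}{W(x_s)}\,ds$$

is a positive local martingale. Hence $\sup_tY_t<\infty$ almost surely. By (4.1), there is an almost surely finite random variable $\xi$ such that, for all $T$,

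$$\xi\ge\int_0^T\frac{\gamma_N-r_t}{W(x_t)}\,dt\ge\frac{\gamma_NT}{\ell}-\frac1{\ell-m}\int_0^Tr_t\,dt.$$

The lower average cost is therefore at least $\gamma_N(1-m/\ell)$. Let $\ell\to\infty$ and then $N\to\infty$ through the integers. ∎

We can now state the main result.

**THEOREM 2.** *Let Assumption R hold and let $(g,u)$ be a solution.*

(i) *For every ergodic pair $(f,Z)$ with stationary law $\mu$ and with $Q(f)u$ finite on $Z$,*
$$\mu(r_f)=\sum_{i\in Z}\mu(i)\,\big[r_f(i)+Q(f)u(i)\big]\,\big(1-\hat E_ie^{-\zeta}\big).\tag{4.2}$$
*In particular, if $f$ is a selector, the cost of the pair is $g\big(1-\hat E_\mu e^{-\zeta}\big)$.*

(ii) *Under Assumption C, a solution that passes the test is exact.*

(iii) *Under Assumption C, suppose that the model restricted to the minimizing actions of (1.1) communicates; for example, suppose that some selector is irreducible. Then the solution is exact if and only if it passes the test.*

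(iv) *Under Assumption C(i), every selector of an exact solution is optimal in $\Pi$, for both the lim inf and the lim sup expected average cost.*

PROOF. (i) Apply Lemma 4 with $\alpha=0$, so that $D=r_f+Q(f)u\ge g$. Lemma 2(i) for $\chi u$, together with (2.1), gives $\mu(r_f)\le\mu(\chi D)$. Lemma 2(ii) for $\chi_Nu$ gives $\mu(r_f)\ge\mu(\chi_ND)$. Let $N\to\infty$.

(ii) For a pair of finite cost we have $\chi\equiv1$, so (4.2) gives $\mu(r_f)\ge g$. Thus $g^*\ge g$. The reverse inequality was noted in Section 2.

(iii) It remains to prove necessity. Let $g=g^*$, let $(f,Z)$ have finite cost, and fix $k\in Z$. By Lemma 5, it suffices to show that

$$B=\{i\in Z:u(i)>u(k)+v(i)\}$$

is empty. Suppose that it is not. Note that $k\notin B$.

Define $f'\in F$ as follows. On $B$, let $f'=f$. At a state outside $B$, choose a minimizing action that has a positive rate to a state nearer to $B$. Distance is measured in the directed graph of the minimizing actions, and such a choice exists because these actions communicate. Every nonempty closed set of $Q(f')$ then meets $B$.

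Put $w=\min\{u,\ u(k)+v\}$ on $Z$, and $w=u$ off $Z$. For $i\in B$ we have $w(i)=u(k)+v(i)$, and $Z$ is closed for $f$. Hence

$$r_{f'}(i)+Q(f')w(i)\le r_f(i)+Q(f)v(i)=0.$$

For $i\notin B$ we have $w(i)=u(i)$. Since $w\le u$, it follows that $r_{f'}(i)+Q(f')w(i)\le g$.

By Lemmas 2(i) and 3, the policy $f'$ has a positive recurrent class. Its stationary law $\mu'$ charges $B$. Lemma 2(i) and (2.1) now give

$$\mu'(r_{f'})\le g\,\big(1-\mu'(B)\big)<g^*,$$

a contradiction.

(iv) Lemma 7(ii) and Fatou's lemma give $\bar V(\pi,i)\ge g$ for all $\pi\in\Pi$. A selector has upper average cost at most $g$. ∎

**REMARK 1.** When the last factor is omitted, (4.2) is the usual formula for comparing policies. That formula can fail for unbounded $u$, and the factor $1-\hat E_ie^{-\zeta}$ is the exact correction. Also, when a pair $(f,Z)$ of finite cost fails the test and the minimizing actions communicate, the proof of (iii) constructs a policy $f'$ with an ergodic pair of cost below $g$.

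On a finite state space, an irreducible policy is optimal if and only if a policy improvement step cannot improve it. The denumerable counterpart is as follows.

**COROLLARY 1.** *Let Assumptions R and C(i) hold. Let $f_0\in F$ be irreducible with finite average cost $g$. Let $u$ be its relative value function $E_i^{f_0}\int_0^{\sigma_k}(r_t-g)\,dt$, shifted to be nonnegative. Then $f_0$ is optimal in $\Pi$ if and only if $Hu=g$ and $(g,u)$ passes the test.*

PROOF. By Lemma 3, $f_0$ is positive recurrent, so $r_{f_0}+Q(f_0)u=g$. The relative value function is bounded below, because $r_{f_0}<g$ only on a finite set.

If $Hu(j)<g$ at some state $j$, change $f_0$ at $j$ to a minimizing action. Every nonempty closed set of the new policy contains $j$. Lemmas 2(i) and 3 then give an ergodic pair of cost below $g$, so $f_0$ is not optimal. If $Hu=g$, apply Theorem 2(iii) and (iv). ∎

The test has a local form that involves no stationary laws.

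**COROLLARY 2.** *Let Assumptions R and C hold. A solution $(g,u)$ is exact if there are a constant $M$ and a function $\psi\ge1$ with finite sublevel sets such that*

$$\sum_{j\ne i}q(j\mid i,a)\,u(j)\,\big(\psi(j)-\psi(i)\big)\le M\,r(i,a)\,\psi(i)\quad\text{for all }i,a.\tag{4.3}$$

*If every $f\in F$ is irreducible with finite average cost, this condition is also necessary.*

PROOF. Since $\psi(j)\ge\psi(i)+1$ for all but finitely many $j$, (4.3) implies that the row sums in (3.1) are finite. By Lemma 1, the existence of $M$ and $\psi$ is then equivalent to regularity of every $Q_u(f)$ on $S$. Apply Theorem 2(ii) and (iii). ∎

We next determine which growth bounds guarantee exactness. Fix numbers $\lambda_n>0$ and $c_n\ge1$ with $c_n\to\infty$, and a nondecreasing unbounded sequence $h_n\ge1$. Let $\mathcal C$ be the class of models that satisfy Assumption R and whose states split into finite levels $0,1,2,\dots$ with the following properties:

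- no jump raises the level by more than one;
- on level $n$, the total upward rate is at most $\lambda_n$, and $r\ge c_n$.

Downward jumps and jumps within a level are unrestricted.

**THEOREM 3.** *The following are equivalent:*

(a) *in every model of $\mathcal C$, every solution with $u=O(h_n)$ on level $n$ is exact;*

(b) $\displaystyle\sum_n\frac{c_n}{\lambda_nh_{n+1}}=\infty.$

*Under (b), the selectors of these solutions are optimal in $\Pi$. If (b) fails, some model in $\mathcal C$ has such a solution whose only selector is not optimal.*

PROOF. Put $\phi_n=c_n/(\lambda_nh_{n+1})$. Under (b), the function equal to $1+\sum_{k<n}\phi_k$ on level $n$ satisfies (4.3). Corollary 2 and Theorem 2(iv) apply.

Suppose that $\sum\phi_n<\infty$. Take $S=\{0,1,\dots\}$, $0<\varepsilon\le\lambda_0$ and $g=c_0+1$. Put $u(0)=0$ and $u(n)=h_n/(\varepsilon h_1)$ for $n\ge1$. State $0$ has cost $c_0$ and jumps to $1$ at rate $\varepsilon$. At $n\ge1$ there are two actions, both of cost $c_n+g$:

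- action $0$ jumps to $0$ at rate $c_n/u(n)$;
- action $1$ jumps to $n+1$ at rate $\lambda_n$, and to $0$ at rate $\lambda_n(h_{n+1}/h_n-1)$.

Then $r+Q^au$ equals $g$ at state $0$ and under action $0$. It equals $g+c_n$ under action $1$. So $(g,u)$ is a solution with a unique selector. That selector has the finite recurrent class $\{0,1\}$, and its cost is $g$.

Under any $f\in F$, the process started at $m\ge1$ reaches $n>m$ before $0$ with probability at most $h_m/h_n$. It therefore returns to $0$ infinitely often, and Assumption R holds.

If action $1$ is always used, the mean time spent at $n$ in one excursion from $0$ is $h_1/(\lambda_nh_{n+1})$. The mean cost of an excursion is thus at most $J=(1+g)h_1\sum\phi_n$, which does not depend on $\varepsilon$. The average cost of this policy is at most $c_0+\varepsilon J$, which is less than $g$ for small $\varepsilon$. ∎

## 5. Construction of solutions

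**ASSUMPTION L.** *The model communicates, and there are a function $h\ge1$ and a constant $b$ such that $Hh\le b$ and $Q^ah(i)<\infty$ for all $i,a$.*

The drift inequality here is required of only one action at each state. Let $\Lambda(h)$ be the set of constants $g$ for which there is a solution with $u\le Mh$ for some $M$. Put

$$\hat g=\sup_{\theta>0}\ \limsup_{N\to\infty}g_N(\theta h).$$

We shall use the following observation. If $y\ge0$ and $Q^ay(i)\le\beta(i,a)$, then

$$q(j\mid i,a)\,y(j)\le q_i(a)\,y(i)+\beta(i,a),\qquad j\ne i.\tag{5.1}$$

Hence, along a fixed path starting at a zero of $y$, the values of $y$ are bounded in terms of $\beta$ and the path alone.

**THEOREM 4.** *Let Assumptions R, C(i) and L hold.*

(i) *Let $0\le p_N\le\theta h$, and suppose that $g_N(p_N)\to g<\infty$ along a subsequence. Then the functions $u_N$ of Lemma 6 have pointwise limit points along it. Each limit point $u$ gives a solution $(g,u)$ with $u=O(h)$. For $p_N=0$, these solutions are exact and pass the test.*

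(ii) *We have $\{g^*\}\cup[g^*,\hat g)\subset\Lambda(h)\subset[g^*,\hat g]$. Every $g\in\Lambda(h)$ is obtained in (i) from penalties $p_N=\theta_Nh$.*

(iii) *Suppose that $h(i)=1+E_i^{f_0}\int_0^{\sigma_{k_0}}r_t\,dt$ for some $f_0\in F$ and $k_0\in S$. Then $\Lambda(h)=[g^*,g_0]$, where $g_0$ is the infimum of the costs of ergodic pairs whose policy differs from $f_0$ at finitely many states. Thus every solution with $u=O(h)$ is exact if and only if $g_0=g^*$.*

PROOF. (i) Choose $f_1\in F$ with $r_{f_1}+Q(f_1)h\le b$. Lemmas 2 and 3 give $g^*\le b$. Let $\Gamma$ bound $g_N(p_N)$ along the subsequence, and put

$$K=\{i:\min_ar(i,a)\le\max(\Gamma,2b)\}.$$

This set is finite. Fix a path between each ordered pair of its states, and take $N$ so large that $S_N$ contains $K$ and these paths. At a zero $k\in S_N$ of $u_N$ we have $Hu_N(k)\ge\min_ar(k,a)$, so $k\in K$.

Let $\theta'=\max(\theta,3)$. On $S_N\setminus K$ we have $Q(f_1)u_N\ge-r_{f_1}$ and $Q(f_1)h<-r_{f_1}/2$. Hence $Q(f_1)(u_N-\theta'h)>0$ there. Off $S_N$ we have $u_N-\theta'h\le0$. So if $m_N=\sup(u_N-\theta'h)$ is positive, it is attained at some $k'\in K$.

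In that case put $y=\theta'h+m_N-u_N\ge0$. Then $y(k')=0$, $y(k)\ge m_N$, and $Q^ay\le\theta'Q^ah+r$ on $S_N$. By (5.1), $m_N$ is bounded independently of $N$.

Thus $0\le u_N\le Mh$ with $M$ fixed. Pointwise limit points exist, and dominated convergence gives $Hu=g$ for each of them.

For $p_N=0$, Lemma 7(i) gives $g=g^*$. Let $(f,Z)$ be an ergodic pair of finite cost, with passage cost $v$ to a state $k\in Z$. The function $u_N$ is bounded, and $Q(f)u_N\ge-r_f$ by (4.1). Dynkin's formula gives $u_N\le u_N(k)+v$ on $Z$. Pass to the limit and apply Lemma 5.

(ii) If $(g,u)$ is a solution with $u\le\theta h$, then $g\ge g^*$. Lemma 6(ii) gives $g\le g_N(\theta h)$ for all $N$, so $g\le\hat g$.

Conversely, suppose that $g^*\le g\le g_N(\theta h)$ for some $\theta$ and infinitely many $N$. This covers every $g\in[g^*,\hat g)$ and every $g\in\Lambda(h)$. For large $N$ we have $g_N(0)\le g^*$. By continuity there is $\theta_N\in[0,\theta]$ with $g_N(\theta_Nh)=g$. Now apply (i), which also gives $g^*\in\Lambda(h)$.

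(iii) The policy $f_0$ satisfies $Q(f_0)h=-r_{f_0}$ off $k_0$. By Lemmas 2 and 3, $g_0<\infty$.

Let $(f,Z)$ have finite cost, with $f=f_0$ outside a finite set $B$. Enlarge $B$ to contain $k_0$ and a state $k\in Z$. The two policies agree until $B$ is hit, so $h\le v+\max_Bh$ on $Z$. By Lemma 5 and (4.2), every $g\in\Lambda(h)$ is at most the cost of $(f,Z)$. Hence $\sup\Lambda(h)\le g_0$, and $\hat g\le g_0$ by (ii).

It remains to show that $g_0\in\Lambda(h)$. Fix $\theta\ge1$ and take $p_N=\theta h$. Pass to a subsequence along which $g_N(\theta h)\to g\le g_0$ and $u_N\to u$. By (i), $g\in\Lambda(h)$. We may also assume that the $u_N$ vanish at a common state $k$ of the finite set $\{i:\min_ar(i,a)\le g_0+1\}$. This set does not depend on $\theta$.

We have $Q(f_0)u\ge-r_{f_0}$ and $u=O(h)$. Stopping at $T\wedge\tau_n\wedge\sigma_{k_0}$ and letting $T,n\to\infty$, as in Lemma 5, gives $u\le u(k_0)+h-1$. So $y=u(k_0)+h-1-u$ is nonnegative, vanishes at $k_0$, and satisfies $Q^ay\le Q^ah+r$. By (5.1),

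$$u(k_0)\le y(k)\le M_0,$$

where $M_0$ does not depend on $\theta$.

Choose $\theta>M_0$. For large $N$ in the subsequence, $u_N(k_0)<\theta=\theta h(k_0)$. Put $w=\min(u_N,\theta h)$. On the set $\{u_N<\theta h\}\subset S_N$, let $f$ use an action attaining $Hu_N$. Elsewhere let $f=f_0$.

On the first set, $r_f+Q(f)w\le g_N(\theta h)$. The second set does not contain $k_0$, and on it $r_f+Q(f)w\le(1-\theta)r_f\le0$. Since $f$ differs from $f_0$ at finitely many states, Lemmas 2 and 3 give $g_0\le g_N(\theta h)$. Letting $N\to\infty$ gives $g=g_0$. ∎

Solutions that are not exact are known for particular chains [11, Example 4]. A half-line of admissible constants is also familiar from ergodic Bellman equations for diffusions [10]. The next result shows that this is the rule for irreducible models with finitely many transitions from each state.

**PROPOSITION 1.** *Let Assumptions R and C(i) hold, with $g^*<\infty$. Suppose that every $f\in F$ is irreducible and that each state has finitely many successors. Then a solution with constant $g$ exists if and only if $g\ge g^*$.*

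PROOF. Only existence needs proof. Use a constant penalty $\theta$. No finite set is closed under any $f\in F$, so every ergodic pair of $\mathcal M_N(\theta)$ pays the penalty at a positive rate. Hence $g_N(\theta)\to\infty$ as $\theta\to\infty$. By Lemma 7(i), for large $N$ we can choose $\theta_N$ with $g_N(\theta_N)=g$.

The zeros of $u_N$ in $S_N$ lie in the finite set $\{i:\min_ar(i,a)\le g\}$. Along a subsequence, the $u_N$ have a common zero, and their minimizing actions converge pointwise to some $f\in F$. For each fixed $i$ and large $N$, we then have $Q(f)u_N(i)\le g$. Since $f$ is irreducible, (5.1) bounds $u_N$ at every state. Take a pointwise limit. All sums in (1.1) are finite sums, so the limit is a solution. ∎

## 6. Examples

**EXAMPLE 1** (Open queueing systems). Let $S\subset\mathbb Z_+^d$, and let $|i|$ be the number of customers. Suppose that $r(i,a)\ge c(1+|i|)^s$ with $c,s>0$. Suppose also that jumps increasing $|i|$ by $m$ have total rate at most $\lambda_m$, where $\sum_mm^{s+3}\lambda_m<\infty$. The rates of service, routing and abandonment may be unbounded and may depend on the action in any way. The admission control queue of [9] is of this type.

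Assumption R follows from Lemma 1 with $\psi(i)=1+|i|$, and C(i) is clear. Let $(g,u)$ be a solution with

$$u(i)\le M(1+|i|)^{s+1}\log(e+|i|).$$

Take $\psi(i)=\log(e+|i|)$. If $|j|=|i|+m$, then

$$u(j)\big(\psi(j)-\psi(i)\big)\le M(1+m)^{s+3}(1+|i|)^s\,\psi(i).$$

All other jumps contribute nonpositive terms to (4.3), so (4.3) holds. Hence every such solution is exact, and its selectors are optimal in $\Pi$. No irreducibility is needed, and the competing policies need not be stable. By Theorem 3, the logarithm cannot be replaced by $\log^{1+\delta}$ in this class of models, for any $\delta>0$.

**EXAMPLE 2** (Controlled birth and death processes). Let $S=\{0,1,\dots\}$. Births occur at rate $n+1$. For $n\ge1$, deaths occur at rate $n+a$, where the action is $a\in\{3,4\}$. The costs are

$$r(n,3)=1+n,\qquad r(n,4)=1+n+3n^2.$$

Assumptions R and C(i) hold, and every policy is irreducible. For $u_1(n)=n(n+1)/2$ and $u_2(n)=n(n+1)(n+3)$, direct calculation gives:

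| | $a=3$ | $a=4$ |
|---|---|---|
| $r+Q^au_1$ | $2$ | $2+3n^2-n$ |
| $r+Q^au_2$ | $9+5n$ | $9$ |

So $(2,u_1)$ and $(9,u_2)$ are both solutions. The first satisfies (4.3) with $\psi(n)=n+1$ and $M=3$, because the left-hand side of (4.3) is at most $(5n^2+5n+2)/2$. Hence $g^*=2$, and $a\equiv3$ is optimal in $\Pi$. The series condition B(iii) of [9] cannot certify $u_1$, since it would force its terms to be $O(n^{-2})$.

The policy $a\equiv4$ has stationary law $18/((n+1)(n+2)(n+3)(n+4))$, and its average cost is exactly $9$. Thus it cannot be improved by a policy improvement step based on $u_2$, although it is far from optimal. By Theorem 2(ii), $u_2$ fails the test. By Theorem 4(ii) with $h=1+u_2$, every $g\in[2,9]$ has a solution of at most cubic growth.

**EXAMPLE 3** (Theorem 2(iv) fails under Assumption C(ii)). The construction is in the spirit of Fisher and Ross [7]. The states are $n,n',n''$ for $n\ge0$, with costs $2,1,3$ respectively. At $n$ there are two actions:

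- action $0$ jumps to $n+1$ at rate $1$ and, if $n\ge1$, to $0$ at rate $1$;
- action $1$ jumps to $n'$ at rate $1$.

The jumps $n'\to n''$ and $n''\to0$ both have rate $2^{-n}$. Under every $f\in F$, state $0$ is reached from every state in finite mean time. So Assumptions R and C(ii) hold.

Put $u(n'')=2^n$, and $u=0$ elsewhere. Then $r+Q^au=2$ for all states and actions. The rates of every $Q_u(f)$ are bounded, so the solution $(2,u)$ passes the test and is exact. In the ordering $0,0',0'',1,1',\dots$, it also satisfies the growth conditions B(iii) and B(iv) of [9] with $h=u$.

Let $T_k=2^{k+4}$ for $k\ge0$, and $T_{-1}=0$. Start at $0$. During $(T_{k-1},T_k]$, use action $1$ at state $k$ only. Call this policy $\pi$.

Under the rule used in the $k$th period, the mean time from $0$ to $k''$ is $2\cdot2^k$. For $k\ge1$, the mean time to $k''$ from any state possible at time $T_{k-1}$ is at most $3\cdot2^k$. The period has length $8\cdot2^k$. So $k''$ is reached during it with probability at least $5/8$, and is then occupied until $T_k$ with probability at least $e^{-8}$.

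Only finitely many states can be reached by time $T_k$. Dynkin's formula therefore gives

$$\frac1{T_k}E_0^\pi\int_0^{T_k}r_t\,dt=2-\frac{E_0^\pi u(x_{T_k})}{T_k}\le2-\frac{5e^{-8}}{128}.$$

Hence $\bar V(\pi,0)<2$, whereas $\bar V(f,0)=2$ for every $f\in F$.

## References

[1] W. J. Anderson, *Continuous-time Markov chains* (Springer, New York, 1991).

[2] A. Arapostathis and V. S. Borkar, "Average cost optimal control under weak ergodicity hypotheses: relative value iterations", arXiv:1902.01048.

[3] J. Bather, "Optimal decision procedures for finite Markov chains. Part II: communicating systems", *Adv. Appl. Prob.* **5** (1973) 521–540.

[4] J. Bather, "Optimal stationary policies for denumerable Markov chains in continuous time", *Adv. Appl. Prob.* **8** (1976) 144–158.

[5] D. P. Bertsekas, "Proper policies in infinite-state stochastic shortest path problems", arXiv:1711.10129.

[6] R. Cavazos-Cadena, "Solution to the optimality equation in a class of Markov decision chains with the average cost criterion", *Kybernetika* **27** (1991) 23–37.

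[7] L. Fisher and S. M. Ross, "An example in denumerable decision processes", *Ann. Math. Statist.* **39** (1968) 674–675.

[8] X. Guo and O. Hernández-Lerma, *Continuous-time Markov decision processes: theory and applications* (Springer, Berlin, 2009).

[9] X. Guo and W. Zhu, "Denumerable state continuous time Markov decision processes with unbounded cost and transition rates under average criterion", *ANZIAM J.* **43** (2002) 541–557.

[10] H. Kaise and S.-J. Sheu, "On the structure of solutions of ergodic type Bellman equation related to risk-sensitive control", *Ann. Probab.* **34** (2006) 284–320.

[11] A. Bahari Kordabad, R. Majumdar, V. R. Sathiyanarayana and S. Soudjani, "Complete certificates for long-run average costs", arXiv:2611.36435.

[12] A. Piunovskiy and Y. Zhang, *Continuous-time Markov decision processes* (Springer, Cham, 2020).

[13] M. L. Puterman, *Markov decision processes* (Wiley, New York, 1994).

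[14] F. M. Spieksma, "Kolmogorov forward equation and explosiveness in countable state Markov processes", Report 2012-01, Mathematical Institute, Leiden University, 2012.

[15] F. M. Spieksma, "Countable state Markov processes: non-explosiveness and moment function", *Probab. Engrg. Inform. Sci.* **29** (2015) 623–637.

[16] H. Yu, "On the minimum pair approach for average-cost Markov decision processes with countable discrete action spaces and strictly unbounded costs", arXiv:1902.10685.
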